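# Path-to-Tree Migration on Planar Networks: A Linear Lower Bound for Plug-in Learners and a Nearly Tight Square-Root Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

If every shortest path of an undirected network is known but no edge weight is, how cheaply can $k$ given nodes be connected? Tong raised this case of *inverse decision-making with task migrations* when introducing Social-Inverse, a framework that fits one model to the source task and optimizes it for every target query. We show that this design is far from the best possible. Suppose a learner fixes edge weights and a tie-breaking perturbation before seeing the query, and then returns an optimal Steiner tree for them. On planar graphs it can be forced to an approximation ratio of $(1/2-o(1))k$ with probability $1-o(1)$, whatever its training method and sample size. We then locate the limit for unrestricted learners. None has expected ratio $o(\sqrt k)$ on all planar graphs, while a randomized learner that is given an exact shortest path for every pair attains $O(\sqrt{k\log k})$ on every planar graph. The last bound is information-theoretic, and we do not claim polynomial running time.

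## 1 Introduction

**Task migration.** Tong [1] studies how to solve a target task from solved instances of a different source task, when both are defined over one unknown model. The proposed framework, Social-Inverse, draws realizations from a prior, weights them using the source samples, and optimizes the resulting score for each target query. Theorem 2 of [1] shows that a good weight vector exists once enough realizations are drawn. It leaves open what the source samples allow a learner to achieve, and whether a single learned score is the right way to achieve it.

**From paths to trees.** Section 5 of [1] asks whether the approach extends beyond social contagion, and in particular whether minimum Steiner trees can be inferred from shortest paths. Tong, Zhao and Samizadeh [2] took up this question. They give methods with the same architecture, realizability theorems, and experiments that include a road network. We study its worst case on undirected planar graphs, the usual idealization of road networks. The baseline ratio for $k$ terminals is $k-1$, obtained by joining one terminal to all the others along observed paths.

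**Contribution.** We prove three results.

- **Learning one model gains at most a constant factor over the baseline (Theorem 1).** Any learner that fits edge weights and optimizes them exactly, with fixed tie-breaking, can be forced to a ratio of nearly $k/2$ with high probability. The same holds for any heuristic that ends with the usual spanning-tree clean-up. On the hard queries, three observed paths already give a 3-approximation.
- **No learner beats $\Omega(\sqrt k)$ (Theorem 2).** This adapts a classical crossing-number argument.
- **The exponent $1/2$ is correct (Theorem 3).** Given exact shortest paths for all pairs and unrestricted computation, a randomized learner has expected ratio at most $76\sqrt{k\ln k}$ on every planar graph. The bound depends on neither the size of the graph nor the range of the weights.

Up to a logarithmic factor, the worst-case ratio of the architecture is therefore at least the square of the optimal ratio.

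**Roadmap.** Section 2 defines the problem and the learners. Section 3 states the results and explains the ideas, and Section 4 discusses what remains open. Appendix A contains the complete proofs, and Appendix B reviews related works.

## 2 Preliminaries

### 2.1 Weightings and path systems

Let $G=(V,E)$ be a finite, simple, connected, undirected graph. A *weighting* is a vector $w\in\mathbb R_{>0}^E$. We write $w(H)$ for the weight of a subgraph or walk $H$, counting repeated edges of a walk with multiplicity, and $d_w$ for the shortest-path distance. Expected costs under random edge weights depend only on the mean weights, so a weighting also represents a stochastic model.

A *query* is a set $X\subseteq V$ of at least two terminals. A *decision* is a tree $Y\subseteq G$ containing $X$. Let $\mathrm{OPT}_w(X)$ be the least weight of a decision.

**Definition 1 (Path system).** A path system $\mathcal P$ specifies one path $P_{uv}$ between each pair of nodes, with $P_{uu}$ trivial. We denote by $\mathcal C(\mathcal P)$ the set of weightings under which every $P_{uv}$ is a shortest path.

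The set $\mathcal C(\mathcal P)$ is a convex cone, and on it the distance $d_w(u,v)=w(P_{uv})$ is linear in $w$.

### 2.2 Learners

**Problem 1 (Path-to-tree migration).** A learner knows $G$ and $\mathcal P$, but not the true weighting $w\in\mathcal C(\mathcal P)$. Given a query $X$, it returns a possibly random decision $Y$. Its ratio is
$$\rho=\frac{w(Y)}{\mathrm{OPT}_w(X)}.$$

The quantity $1-1/\rho$ is the analogue for minimization of the approximation loss in [1]. In our lower bounds shortest paths are unique, so a learner that knows $\mathcal P$ can generate any number of exact source samples. These bounds therefore hold for every sample size.

**Definition 2 (Plug-in learner).** Let $\prec$ be a linear order on $E$. A tree $Y$ is *stable* for $\prec$ if every edge $f\notin Y$ with both ends in $Y$ comes after all edges of the path in $Y$ between those ends. A *plug-in learner* chooses an order before seeing the query, possibly at random, and returns only trees that are stable for it.

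**Remark 1.** In the path-to-tree version of Social-Inverse, the realizations $r_1,\dots,r_K$ are edge-weight vectors, and a tree has score $\sum_i c_i\,r_i(Y)$ for learned coefficients $c_i$. This score equals $\hat w(Y)$ with $\hat w=\sum_i c_i r_i$. The methods QRTS-P and QRTS-D of [2] use scores of the same form.

Break ties by a fixed infinitesimal perturbation of $\hat w$, and order the edges by perturbed weight. A tree of minimum score is stable, since otherwise one edge swap would improve it. So, with exact inference, these methods are plug-in learners for every prior, every $K$ and every training rule, even if coefficients may be negative.

Definition 2 also covers any approximate inference that ends by taking the minimum spanning tree of the subgraph induced by its chosen nodes and pruning nonterminal leaves. Some restriction on inference is necessary: for $\hat w=0$ all trees tie, and an unrestricted tie-breaker could imitate any learner.

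## 3 Limits of path-to-tree migration

### 3.1 Plug-in learners

**Theorem 1.** *Let $k\ge4$ be even.*

*(a) For each $\delta\in(0,1)$, there are a planar graph with $\mathrm{poly}(k/\delta)$ nodes and a path system $\mathcal P$ with the following property. For every plug-in learner, there are a weighting whose unique shortest paths form $\mathcal P$ and a query of $k$ terminals such that*
$$\Pr\Big[\rho\ge \frac{k}{2(1+\delta)}\Big]\ge1-\delta .$$
*For this query, the union of three paths of $\mathcal P$ is a decision of ratio at most $3$ under every weighting in $\mathcal C(\mathcal P)$.*

*(b) There are a grid with $O(k^2)$ nodes, two weightings with the same unique shortest paths, and a distribution over queries of $k$ terminals, all known to the learner, such that every plug-in learner has $\mathbb E[\rho]\ge k/8$ under one of the two weightings.*

The hard graphs contain many ladders that cross one another. A query lies on one ladder, whose rungs are expensive, so a good tree uses both rails. Where two ladders cross, the rails of each are rungs of the other, and no single order can prefer the rails in both. In part (a), so many ladders compete at the same places that almost all of them lose.

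**Remark 2.** With $\delta=1/k$, part (a) gives $\mathbb E[1/\rho]\le4/k$, so the expected approximation loss is at least $1-4/k$. This happens although the true weighting is a hypothesis of ratio $1$, and although the data certify a 3-approximation. The loss comes from committing to one model before the query arrives. Part (b) shows that the expected ratio stays linear even when the query distribution is known and does not depend on the true model.

### 3.2 Arbitrary learners

**Theorem 2.** *For each $k\ge2$, there are a planar graph with at most $k$ nodes and a distribution over weightings, all with the same unique shortest paths, such that on the query $X=V$ every learner has*
$$\mathbb E[\rho]\ge\sqrt{k/2}-1\qquad\text{and}\qquad \mathbb E[1/\rho]=O\Big(\frac{\log k}{\sqrt k}\Big).$$

The next result shows that no planar example can be much harder.

**Theorem 3.** *Let $G$ be planar, let $\mathcal P$ be a path system with $\mathcal C(\mathcal P)\neq\emptyset$, and let $X$ be a query of $k\ge2$ terminals. There is a distribution $\mu$ over decisions, depending only on $G$, $\mathcal P$ and $X$, such that*
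$$\mathbb E_{Y\sim\mu}[w(Y)]\le76\sqrt{k\ln k}\cdot\mathrm{OPT}_w(X)\qquad\text{for every }w\in\mathcal C(\mathcal P).$$

By Jensen's inequality, this learner has $\mathbb E[1/\rho]\ge1/(76\sqrt{k\ln k})$. The exponent is thus $1/2$ under both measures in Theorem 2.

By duality, Theorem 3 reduces to bounding the optimum under an average of weightings that each have optimum $1$. The difficulty is that a tree that is short for one of them may be very long for the others. We overcome it with walks that are short for all of them at once. Close a set of terminals under the observed paths, and take the outer boundary of the resulting subgraph. This boundary is defined without reference to weights, yet its length is at most twice the optimum under every consistent weighting. Such walks limit the number of well-separated terminals in the averaged metric.

**Remark 3.** Theorem 3 fails without planarity. In the complete graph on $k$ terminals, choose a uniformly random cut. Give its edges weight $1$ and all other edges a small weight $\eta$. Every edge is then the unique shortest path between its ends, and the optimum is at most $1+k\eta$. Any spanning tree chosen without knowing the cut contains $(k-1)/2$ of its edges in expectation.

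## 4 Further discussion

**Future directions.** A factor of order $\sqrt{\log k}$ separates the expected ratios in Theorems 2 and 3, and we do not know which is correct. It is also open whether a ratio near $\sqrt k$ can be reached in polynomial time, and whether the exponent $1/2$ holds for all graphs excluding a fixed minor. By Theorem 1, any learner with a sublinear guarantee must fall outside Definition 2. One possibility is to fit the model after seeing the query.

**Limitations.** Our results concern the path-to-tree question of [1] on undirected graphs, and make no claim about migration between diffusion enhancement and diffusion containment. Theorem 1 does not cover approximate inference that returns unstable trees. Theorem 3 needs exact shortest paths for all pairs, and its distribution comes from a linear program of exponential size. The lower bounds are worst-case statements and do not contradict the experiments in [1, 2].

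## References

[1] G. Tong. Social-Inverse: Inverse decision-making of social contagion management with task migrations. NeurIPS 2022. arXiv:2209.10493.

[2] G. Tong, P. Zhao and M. Samizadeh. Query-decision regression between shortest path and minimum Steiner tree. arXiv:2402.02211, 2024.

[3] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4, 1989.

[4] E. Welzl. On spanning trees with low crossing numbers. In *Data Structures and Efficient Algorithms*, LNCS 594, 1992.

[5] P. N. Klein. A subset spanner for planar graphs, with application to subset TSP. STOC 2006.

[6] G. Bodwin. On the structure of unique shortest paths in graphs. SODA 2019.

[7] D. Cizma and N. Linial. Geodesic geometry on graphs. arXiv:2007.13782, 2020.

[8] A. Bernstein, G. Bodwin and N. Wein. Are there graphs whose shortest path structure requires large edge weights? arXiv:2308.13054, 2023.

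[9] G. Tong. USCO-Solver: Solving undetermined stochastic combinatorial optimization problems. NeurIPS 2021.

[10] P. Fatemi, H. Maskan, S. Sra and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

[11] S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

## Appendix A Proofs

### A.1 Region graphs

Both lower bounds use the following construction. A finite set $\Lambda$ of lines divides the plane into open cells. The *region graph* $G(\Lambda)$ has the cells as nodes, two cells being adjacent when they share a boundary segment. It is planar. Label each edge by the line containing that segment, and let $E_\ell$ be the set of edges labeled $\ell$.

A path between two cells uses at least one edge of $E_\ell$ for each line $\ell$ that separates them. Call it *monotone* if it uses exactly one for each separating line and no other edges. A generic segment between the cells traces a monotone path. Hence the graph is connected, and the monotone paths are exactly the paths with the fewest edges.

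Fix $w_0\in[1,1+1/|V|]^E$ with distinct subset sums. Its shortest paths are unique. They have the fewest possible edges, so they are monotone. Let $\mathcal P$ consist of these paths. For $\eta>0$ and $\lambda_\ell\ge0$, put
$$w=\eta\,w_0+\sum_{\ell\in\Lambda}\lambda_\ell\,\mathbf 1_{E_\ell}.\tag{1}$$
Each $P_{uv}$ minimizes every term of (1) among paths from $u$ to $v$, and it uniquely minimizes the first term. Thus **all weightings of the form (1) have $\mathcal P$ as their system of unique shortest paths**.

### A.2 Proof of Theorem 1

Write $k=2s$. Suppose that $\Lambda$ contains a line $\ell$ and two parallel *guards*, one on each side of $\ell$. The closed strip between the guards is *clean* if all other lines of $\Lambda$ that meet it cross it in pairwise disjoint segments.

The cells in a clean strip induce a *ladder*. It consists of two paths, the *rails*, on the two sides of $\ell$, joined by the edges of $E_\ell$, the *rungs*. Every edge leaving the ladder is labeled by a guard. If two clean strips cross, their intersection consists of four cells that form a 4-cycle, which we call their *square*.

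A *ladder query* consists of the $2s$ ends of $s$ distinct rungs. The $s-1$ stretches between consecutive query rungs are its *gaps*. A decision *holds* a gap if it lies within the ladder and contains all edges of both rails in that gap.

A weighting of the form (1) is *adapted* to $\ell$ if $\lambda_\ell=1$, both guards have coefficient $s$, and all lines crossing $\ell$ have coefficient $0$. For such a weighting and a ladder query $X$, two rail segments and one rung show that
$$\mathrm{OPT}_w(X)\le1+\eta\,w_0(E).\tag{2}$$
The proof rests on the next two lemmas, proved in Sections A.2.1 and A.2.2.

**Lemma 1.** *If a decision $Y$ for a ladder query fails to hold $c$ of the gaps, then $w(Y)\ge c+1$ for every adapted weighting $w$.*

**Lemma 2.** *Consider ladder queries on two crossing clean strips, and suppose that the square lies in a gap of each query. Two decisions for these queries that are stable for the same order cannot both hold their respective gaps.*

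**Part (a).** Let $N=\lceil k/\delta\rceil$. For $a\in\{1,\dots,N\}$ and $b\in\{1,\dots,sN\}$, take the *central line*
$$\ell_{a,b}:\quad y=ax+b+\xi_{a,b}.$$
Choose the numbers $\xi_{a,b}\in[0,1/8]$ so that no three central lines are concurrent. For $j=1,\dots,s$, add a vertical line $x=t_j$ with $t_j\in(j-3/4,\,j-1/4)$ that passes through no crossing of central lines.

Finally, add two guards for each central line, so close to it that:

- parallel strips are disjoint;
- no point lies in three strips;
- none of the vertical lines meets the intersection of two strips.

All strips are then clean. There are $3sN^2+s$ lines, so the region graph has size polynomial in $k/\delta$.

For a central line $\ell$, let $X_\ell$ be the ladder query whose $j$th rung crosses $\ell$ immediately to the left of $x=t_j$. Let $w_\ell$ be adapted to $\ell$, with $\eta\,w_0(E)\le\delta$.

Give the $j$th gap of $\ell_{a,b}$ the *mark* $(j,aj+b)$. Since $j<s$ and $1\le aj+b<2sN$, there are fewer than $2s^2N$ marks. Suppose that two different central lines share a mark with first coordinate $j$. Their slopes are distinct integers, so they cross at an abscissa within $1/8$ of $j$. Their square therefore lies between $x=t_j$ and $x=t_{j+1}$, in the $j$th gap of both queries.

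Fix all the randomness of a plug-in learner. It sees the same path system under every $w_\ell$, so its order does not depend on $\ell$. Let $Y_\ell$ be its answer to $X_\ell$. By Lemma 2, at most one gap with any given mark is held. Among the $sN^2$ central lines, the fraction for which $Y_\ell$ holds any gap is thus at most
$$\frac{2s^2N}{sN^2}=\frac kN\le\delta .$$
For every other line, Lemma 1 and (2) give $\rho\ge s/(1+\delta)$. Averaging over the learner's randomness yields a line for which this inequality has probability at least $1-\delta$.

A monotone path between two cells of one rail crosses neither $\ell$ nor a guard, so it follows that rail. Hence the two rail segments from the first query rung to the last belong to $\mathcal P$, as does the first query rung. Together they form a decision. Each is a shortest path between terminals, so each weighs at most $\mathrm{OPT}_w(X_\ell)$ for every $w\in\mathcal C(\mathcal P)$. This proves part (a).

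**Part (b).** Take the central lines $x=i$ and $y=i$ for $i=1,\dots,s-1$, with guards at distance $1/4$. The region graph is a $(3s-2)\times(3s-2)$ grid. On each central line, place the query rungs at positions $1/2,3/2,\dots,s-1/2$. The query distribution is uniform over these $2(s-1)$ queries.

Let one weighting be adapted to all horizontal central lines and the other to all vertical central lines, both with $\eta\,w_0(E)\le1/s$.

Fix the learner's randomness. Each gap contains exactly one square, and each of the $(s-1)^2$ squares lies in two gaps. By Lemma 2, at least $(s-1)^2$ gaps are not held. Evaluate each answer under the weighting adapted to its own line. By Lemma 1, the average weight is at least
$$1+\frac{(s-1)^2}{2(s-1)}=\frac{s+1}2 .$$
By (2), the average ratio is then at least $s/2$. This average is at most the sum of the expected ratios under the two weightings. After averaging over the learner's randomness, one of those two expectations is at least $s/4=k/8$. ∎

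#### A.2.1 Proof of Lemma 1

If $Y$ leaves the ladder, it contains a guard edge, whose weight is at least $s\ge c+1$.

Otherwise, choose a missing rail edge in each of the $c$ gaps. Together with the opposite rail edge, it forms an edge cut of the ladder that contains at most one edge of $Y$. These cuts divide the ladder into $c+1$ blocks, each containing both ends of a query rung.

The path in $Y$ between those ends cannot leave the block, because it would have to return through the same cut. It changes rails, so it uses a rung in that block. Thus $Y$ contains at least $c+1$ rungs, each of weight at least $1$. ∎

#### A.2.2 Proof of Lemma 2

Suppose that both decisions $Y$ and $Y'$ hold their gaps. Let $e_1,e_2$ be the edges of the square that lie on the rails of the first ladder. The other two edges $f_1,f_2$ are rungs of the first ladder and lie on the rails of the second. We have $e_1,e_2\in Y$ and $f_1,f_2\in Y'$.

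The pair $\{e_1,e_2\}$ cuts the first ladder into two sides, one containing $f_1$ and the other containing $f_2$. The forest $Y-e_1-e_2$ has three components, and one of them is incident with both deleted edges. That component lies on one side, say the side of $f_1$, so it contains both ends of $f_1$.

The path in $Y$ between the ends of $f_2$ therefore passes through $e_1$ and $e_2$. In particular $f_2\notin Y$, and stability gives $e_1,e_2\prec f_2$. So the last edge of the square in the order is one of $f_1,f_2$. The same argument applied to $Y'$ shows that it is one of $e_1,e_2$, a contradiction. ∎

### A.3 Proof of Theorem 2

The counting is that of the classical lower bound for crossing numbers [3, 4]. Let $m$ be the largest integer with $1+m(m+1)/2\le k$, so that $m>\sqrt{2k}-2$. Take the region graph of $m$ lines in general position, which has $1+m(m+1)/2$ nodes.

Choose a line $\ell$ uniformly, and set $w_\ell=\eta w_0+\mathbf 1_{E_\ell}$ with $\eta\,w_0(E)\le1/m$. The cells on either side of $\ell$ are connected by monotone paths that stay on that side. Hence $\mathrm{OPT}_{w_\ell}(V)\le1+1/m$.

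The learner's spanning tree $Y$ is independent of $\ell$. Fix it, and list the numbers $|Y\cap E_\ell|$ as $c_1\le\dots\le c_m$. Any $j$ of the lines form $1+j(j+1)/2$ regions, so deleting their edges from $Y$ leaves at least that many components. Therefore
$$c_1+\dots+c_j\ge\frac{j(j+1)}2\qquad\text{and hence}\qquad c_j\ge\frac{j+1}2 .$$
The first inequality with $j=m$ gives $\mathbb E[\rho]\ge m/2\ge\sqrt{k/2}-1$. By the second, the line in position $j$ has $\rho\ge c_j/(1+1/m)\ge j/2$. Thus
$$\mathbb E[1/\rho]\le\frac2m\sum_{j=1}^m\frac1j=O\Big(\frac{\log k}{\sqrt k}\Big).\qquad∎$$

### A.4 Proof of Theorem 3

Throughout this section $G$ is planar, $X$ is fixed, and $\mathcal C=\mathcal C(\mathcal P)$. A *mixture* is a convex combination $\bar w$ of finitely many weightings $w_i\in\mathcal C$, each with $\mathrm{OPT}_{w_i}(X)=1$. The theorem follows from a packing bound, proved in Section A.4.1.

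**Lemma 3.** *For every mixture $\bar w$, any $n\ge2$ terminals include two at $\bar w$-distance at most $38\sqrt{(\ln n)/n}$.*

Put $\rho^*=76\sqrt{k\ln k}$, and let $\bar w$ be a mixture. Repeatedly take a closest pair $u,v$ of remaining terminals, record $P_{uv}$, and discard $u$. The recorded paths form a connected subgraph containing $X$. By Lemma 3,
$$\mathrm{OPT}_{\bar w}(X)\le\sum_{n=2}^k38\sqrt{\frac{\ln k}{n}}\le\rho^*.\tag{3}$$

For each $w\in\mathcal C$, consider the vector $(w(Y)/\mathrm{OPT}_w(X))_Y$, indexed by the finitely many decisions. Let $Z$ be the convex hull of these vectors. Every point of $Z$ equals $(\bar w(Y))_Y$ for some mixture. By (3), $Z$ is disjoint from the open convex set
$$U=\{z: z_Y>\rho^*\text{ for all }Y\}.$$
Hence there is a nonzero vector $\mu$ with $\mu\cdot z\le\mu\cdot z'$ for all $z\in Z$ and $z'\in U$. Since $\mu\cdot z'$ is bounded below on $U$, the vector $\mu$ is nonnegative. Normalize it to a probability distribution. Then $\mu\cdot z\le\rho^*$ on $Z$, which is the claim. ∎

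The distribution can be found by a finite linear program. It suffices to require $\sum_Y\mu_Y\,w(Y)\le\rho^*w(Y')$ for every decision $Y'$ and every extreme ray $w$ of the closure of $\mathcal C$, which is a polyhedral cone.

#### A.4.1 Proof of Lemma 3

We use the following barrier lemma, proved in Section A.4.2. Its hypothesis concerns one weighting, while its conclusion concerns all of them.

**Lemma 4.** *Let $w\in\mathcal C$, $L>0$ and $r\in X$. Let $A\subseteq X$ be a nonempty set that lies on a closed walk of $w$-length at most $L$. For $u\in A$, let $R_u$ be the set of nodes of $P_{ur}$ at $w$-distance less than $4L$ from $u$. Suppose that the sets $R_u$ are pairwise disjoint and do not contain $r$. Then some walk $\Gamma$ meets at least half of these sets and satisfies*
$$w'(\Gamma)\le2\,\mathrm{OPT}_{w'}(X)\qquad\text{for every }w'\in\mathcal C.$$

Let $S$ be a set of $n\ge2$ terminals, and let $\varepsilon$ be the least $\bar w$-distance between two of them. Distances are linear on $\mathcal C$, so $\varepsilon\le1$.

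Fix $r\in S$. For $u\in S\setminus\{r\}$, follow $P_{ur}$ from $u$ to the first node at $\bar w$-distance at least $\varepsilon/4$ from $u$. Call this subpath $Q_u$, and let $Q_u^\circ$ be the set of its nodes other than the last.

Nodes in different sets $Q_u^\circ$ are more than $\varepsilon/2$ apart under $\bar w$. These sets are therefore disjoint, and
$$\text{a walk of $\bar w$-length at most $2$ meets at most }1+4/\varepsilon\le5/\varepsilon\text{ of them.}\tag{4}$$

Now let $w$ be one of the weightings in the mixture. For $0<t\le1$, put
$$S_t=\{u\in S\setminus\{r\}: w(Q_u)\ge t\}.$$
Doubling an optimal tree gives a closed walk through $X$ of $w$-length $2$. Divide $[0,2]$ into $\lceil16/t\rceil\le17/t$ intervals of length at most $t/8$, and group the terminals of $S_t$ by the interval in which this walk first visits them. Going from the first member of a group to its last and back gives a closed walk through the group of length at most $L=t/4$.

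Let $A$ be a nonempty group. For $u\in A$, the last node of $Q_u$ is at $w$-distance at least $t=4L$ from $u$. Hence $R_u\subseteq Q_u^\circ$, and Lemma 4 applies. The resulting walk $\Gamma$ has length at most $2$ under every weighting in the mixture, so $\bar w(\Gamma)\le2$. By (4), $|A|\le10/\varepsilon$. Summing over the groups gives
$$|S_t|\le\frac{170}{\varepsilon t}.$$

Since $w(Q_u)\le d_w(u,r)\le1$, we obtain
$$\sum_uw(Q_u)=\int_0^1|S_t|\,dt\le1+\int_{1/n}^1\frac{170}{\varepsilon t}\,dt\le\frac{172\ln n}{\varepsilon}.$$
This holds for every weighting in the mixture, and the paths $Q_u$ are the same for all of them. It therefore holds for $\bar w$. On the other hand,
$$\sum_u\bar w(Q_u)\ge\frac{(n-1)\varepsilon}4\ge\frac{n\varepsilon}8 .$$
Thus $\varepsilon^2\le1376(\ln n)/n$, and $1376<38^2$. ∎

#### A.4.2 Proof of Lemma 4

Draw $G$ in the plane with $r$ on the outer face. For a connected subgraph $H$, let $\partial H$ be the closed boundary walk of its outer face, which is trivial if $H$ is a single node. We first note that
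$$\text{for }u\in H,\text{ the last node of }P_{ur}\text{ in }H\text{ lies on }\partial H.\tag{5}$$
If this node is $r$, it is on the outer face of $G$ and hence on that of $H$. Otherwise the rest of the path avoids $H$ and ends at $r$, so it runs in the outer face of $H$.

Define the *hull* $H^*$ of $A$ as the smallest subgraph that contains $A$ and contains $P_{xy}$ whenever it contains $x$ and $y$. It is connected and does not depend on any weighting. The next lemma is proved in Section A.4.3.

**Lemma 5.** *Let $w'\in\mathcal C$, and suppose that $A$ lies on a closed walk of $w'$-length at most $L'$. There are connected subgraphs $H_0\subseteq\dots\subseteq H_T=H^*$, all containing $A$, such that:*

1. *any two nodes of $H_0$ are at $w'$-distance at most $L'/2$;*
2. *$w'(\partial H_i)\le L'$ for every $i$;*
3. *consecutive boundaries $\partial H_i$ and $\partial H_{i+1}$ share a node.*

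Apply Lemma 5 to each $w'\in\mathcal C$, using a doubled $w'$-optimal tree as the closed walk. The sequence depends on $w'$, but its last member does not. Hence
$$w'(\partial H^*)\le2\,\mathrm{OPT}_{w'}(X)\qquad\text{for every }w'\in\mathcal C.\tag{6}$$

Now take the sequence for $w$ and $L$. Distances below refer to $w$ unless stated otherwise. Fix $a\in A$, and let $h_i$ be the distance from $a$ to the nearest node of $\partial H_i$. Any two nodes of one boundary are within $L/2$ of each other. Together with items 1 and 3, this gives
$$h_0\le L/2\qquad\text{and}\qquad h_{i+1}\le h_i+L/2 .$$

**Case 1: $h_T\le L$.** Every node of $\partial H^*$ is within $3L/2$ of $a$, and so within $2L$ of every $u\in A$. By (5), $\partial H^*$ meets every $R_u$. By (6), we can take $\Gamma=\partial H^*$.

**Case 2: $h_T>L$.** Let $i$ be the first index with $h_i>L$. Then $h_i\le3L/2$, so all nodes of $\partial H_i$ have distance in $(L,2L]$ from $a$. For $u\in A$, let $p_u$ be the last node of $P_{ur}$ in $H_i$. It lies on $\partial H_i$ by (5).

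Let $I=H_0$. Let $J$ be the union, over $u\in A$, of the final parts of the paths $P_{ur}$ that remain after deleting $R_u$. Both subgraphs are connected, the second because every such part contains $r$. All nodes of $I$ are within $L/2$ of $a$. All nodes of $J$ are at distance at least $7L/2$ from every member of $A$. In particular, $I$ and $J$ are disjoint.

For $u,v\in A$, the path $P_{p_up_v}$ has length at most $L/2$, so each of its nodes is within $L/4$ of one of its ends. Its nodes thus have distance in $(3L/4,\,9L/4]$ from $a$, and
$$P_{p_up_v}\text{ avoids }I\cup J.\tag{7}$$

Let $B_u$ be the maximal subpath of $P_{ur}$ that contains $p_u$ and avoids $I\cup J$. Since it avoids $J$, its nodes lie in $R_u$, so the paths $B_u$ are pairwise disjoint. As $u\in I$ and $r\in J$, the subpath $B_u$ has a preceding node and a following node on $P_{ur}$, both in $I\cup J$.

- The preceding node is in $I$, because all nodes before $p_u$ are within $5L/2$ of $u$ and so lie outside $J$.
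- The following node is in $J$, because no node after $p_u$ lies in $H_i\supseteq I$.

Contract $I$ and $J$ to two nodes. In the resulting plane graph, the $B_u$ are the interiors of $q=|A|$ internally disjoint paths between these two nodes. Index them as $u_1,\dots,u_q$ in their cyclic order. Put $j=\lfloor q/2\rfloor+1$, and let $\Gamma$ be the path of $\mathcal P$ between $p_{u_1}$ and $p_{u_j}$.

Suppose that $\Gamma$ missed both some $B_{u_b}$ with $1<b<j$ and some $B_{u_c}$ with $j<c\le q$. By (7), it would avoid the cycle formed by these two paths and the contracted nodes. That cycle separates the ends of $\Gamma$, a contradiction. So $\Gamma$ meets all paths with indices $1,\dots,j$, or all paths with indices $j,\dots,q,1$. In either case it meets at least $q/2$ of the sets $R_u$.

Finally, for every $w'\in\mathcal C$, the path $\Gamma$ is shortest, and each $p_u$ lies on a shortest path from $u$ to $r$. Hence
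$$w'(\Gamma)\le d_{w'}(p_{u_1},r)+d_{w'}(p_{u_j},r)\le d_{w'}(u_1,r)+d_{w'}(u_j,r)\le2\,\mathrm{OPT}_{w'}(X).\qquad∎$$

#### A.4.3 Proof of Lemma 5

List $A$ in the order of first visits by the given closed walk, and join cyclically consecutive members by their paths in $\mathcal P$. This gives a closed walk $W$ in $H^*$ with $w'(W)\le L'$. Let $H_0$ be its underlying subgraph. Item 1 is immediate.

An edge occurs at most twice in $\partial H_0$, and it occurs twice only if it is a bridge of $H_0$. The closed walk $W$ traverses every edge of $H_0$, and it traverses every bridge at least twice. Therefore $w'(\partial H_0)\le w'(W)\le L'$.

Suppose that $H_i\subsetneq H^*$ has been constructed. By the minimality of $H^*$, some path $P_{xy}$ with $x,y\in H_i$ has an edge outside $H_i$. Extend this edge in both directions along $P_{xy}$ up to the first nodes of $H_i$. The result is a path $F\subseteq H^*$ with two distinct ends in $H_i$ and with no edge or inner node in $H_i$. As a subpath of $P_{xy}$, it is a $w'$-shortest path. Put $H_{i+1}=H_i\cup F$.

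If $F$ runs in a bounded face of $H_i$, the outer boundary does not change. Otherwise, $F$ splits the outer face in two. Since $H_i$ is connected, the two places where $F$ attaches divide $\partial H_i$ into two walks between the ends of $F$. The new boundary $\partial H_{i+1}$ consists of $F$ and one of these walks. The discarded walk is at least as long as $F$, because $F$ is shortest.

In both cases $w'(\partial H_{i+1})\le w'(\partial H_i)$, and the two boundaries share a node. Each step adds an edge, so the process ends at $H^*$. ∎

## Appendix B Related works

**Learning from query-decision pairs.** Social-Inverse [1] extends USCO-Solver [9] to different source and target tasks. The closest work to ours is [2], which treats both directions between shortest paths and Steiner trees and also allows directed paths. Its theorems concern function approximation and the existence of good coefficients. They do not bound the ratio attainable from source decisions. Tight generalization and regret bounds are now known for inverse optimization [10, 11], but there the learner is tested on the same kind of decision that it observes. We know of no published worst-case analysis of path-to-tree migration on planar graphs.

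**Spanning trees with low crossing number.** Chazelle and Welzl [3, 4] show that any $k$ points in general position in the plane have a spanning tree that every line crosses $O(\sqrt k)$ times, and that this is optimal. Theorem 2 transfers their lower bound to region graphs. The reduction of Theorem 3 to finding a close pair in a mixture is the minimax form of their reweighting method. Their packing argument relies on a family of lines, or on a set system with a bounded dual shatter function. An arbitrary planar path system does not come with such a family, and Lemmas 4 and 5 take its place.

**Structure of shortest paths.** Bodwin [6] and Cizma and Linial [7] study which path systems are induced by edge weights. Bernstein, Bodwin and Wein [8] study how large those weights must be. Our question is how well one tree, or one distribution over trees, can serve all the weightings that induce a given system. Lemma 5 is a graph analogue of the classical fact that the perimeter of a planar convex hull is at most the length of any tour of the points. Shortening a face boundary along shortest paths is also familiar from planar spanner constructions [5]. Our use of it depends on the observation that the process reaches the same boundary under every consistent weighting.
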